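# A separation theorem for mappings on subspaces of nearly square-root dimension, duality and convex-concave sets

Claude

*Autonomous unpublished manuscript*

Three related questions are treated below:

(a) Separation of mappings by a linear operator, when each of their scalarizations can be separated by a linear functional.

(b) Linear selections of subadditive set-valued mappings.

(c) Projective subspaces contained in convex-concave sets.

Ad (a). Altman [1] obtained inequalities of the Mazur–Orlicz type [12], Lagrangian saddle-points and duality from one separation theorem for mappings. The separating objects there are always functionals. Thus, in his duality theorem with an operator as objective, the multiplier depends on the functional $y^*$ by which the objective is measured. One would like a single linear operator serving all $y^*$ at once. In ordered spaces the corresponding extension theorem requires the least upper bound property ([3], [8]). We use no order, and assume instead that the scalarized data depend sublinearly on $y^*$, which runs over a space of finite dimension $n$.

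Ad (b). Such data are the support functions of an odd, homogeneous, subadditive mapping with compact convex values, and a separating operator is a linear selection. Ioffe's extension theorem for these mappings [8] rests on the binary intersection property of the class of values. Protasov [13] characterized the pairs of spaces for which every continuous subadditive mapping with compact convex values has a linear selection on the whole space. We ask how large a subspace must carry one.

Ad (c). Arnold [2] conjectured that a connected closed hypersurface in projective space, with second fundamental form of constant non-degenerate signature $(k,l)$, separates two projective subspaces of dimensions $k$ and $l$. In this connection Khovanskii and Novikov [10] introduced $L$-convex-concave sets. They conjectured that each such set contains a subspace of dimension complementary to $L$, and proved this in $\mathbb{R}P^3$ [11].

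These three questions lead to the same number $d(m,n)$. It is the dimension of a subspace of $\mathbb{R}^m$ on which a separating operator into $\mathbb{R}^n$ can always be found. The conjecture of [10] says that $d(m,n)=m$, and the theorem of [11] says that $d(2,2)=2$. We know of no earlier lower bound which grows with $m$ when $n\ge2$. We prove that

$$\sqrt m\,\exp\big(-C_n(\log\log m)^2\big)\le d(m,n)\le C\,m^{\frac12+\frac{8}{n-1}}\sqrt{\log m}.$$

The first inequality holds for every fixed $n$ and all sufficiently large $m$. The second holds for all $m,n\ge2$ with an absolute constant, and has content for $n\ge18$. So the conjecture does not survive even up to a constant factor, but it becomes true when $m$ is replaced by $m^{1/2-o(1)}$. Moreover, $1/2$ is the best exponent valid for all fixed $n$. The exact exponent for an individual $n\ge2$ is not determined here.

Sections 1 and 2 contain the definitions and a normalization. The lower bound is proved in section 3 and the upper bound in section 4. Section 5 gives the consequences for duality, for convex-concave sets and for Arnold's hypersurfaces. The standard facts used are collected in the Appendix.

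Several ideas come from the geometry of normed spaces. Lemma 1 combines the Dvoretzky–Rogers lemma [4] with a two-sided extremal position, as in operator scaling [7]. The iteration in section 3 is in the spirit of James [9]. The use of random vectors in section 4 recalls Figiel and Johnson [5] and Gluskin, Litvak and Tomczak-Jaegermann [6], where the threshold $\sqrt m$ appears for a single convex body.

**1. Separation problem.** A function $\varphi\colon\mathbb{R}^m\times\mathbb{R}^n\to\mathbb{R}$ is called *admissible* if it is sublinear in each variable separately and

$$\varphi(-x,-\xi)=\varphi(x,\xi).\tag{1}$$

For fixed $\xi$ the function $-\varphi(x,-\xi)$ is superlinear in $x$ and does not exceed $\varphi(x,\xi)$. By the Hahn–Banach theorem a linear functional lies between them. We say that $\varphi$ is *separated on* a subspace $X_0\subset\mathbb{R}^m$ if there is a linear operator $T\colon X_0\to\mathbb{R}^n$ such that

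$$-\varphi(x,-\xi)\le\langle Tx,\xi\rangle\le\varphi(x,\xi)\quad\text{for all }x\in X_0,\ \xi\in\mathbb{R}^n.\tag{2}$$

The left inequality follows from the right one.

Definition. $d(m,n)$ is the greatest integer $d$ such that every admissible function on $\mathbb{R}^m\times\mathbb{R}^n$ is separated on some subspace of dimension $d$.

Composing with a projection in the variable $\xi$, we see that $d(m,n)$ does not increase with $n$.

Let $A(x)$ be the non-empty compact convex set whose support function is $\varphi(x,\cdot)$. Admissibility means that

$$A(tx)=tA(x)\quad(t\in\mathbb{R}),\qquad A(x+x')\subset A(x)+A(x'),\tag{3}$$

and (2) means that $Tx\in A(x)$ on $X_0$. Put

$$W(x,\xi)=\max\{\varphi(x,\xi),\varphi(x,-\xi)\}.$$

By (1), $W$ is a seminorm in each variable. Hence it is bounded by a multiple of $|x||\xi|$, where $|\cdot|$ is the Euclidean norm. Also

$$|\varphi(x,\xi)-\varphi(x,\xi')|\le W(x,\xi-\xi').\tag{4}$$

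For each $(x,\xi)$ fix a subgradient $u(x,\xi)\in\mathbb{R}^m$ of $\varphi(\cdot,\xi)$ at $x$. Then

$$\varphi(x+z,\xi)\ge\varphi(x,\xi)+\langle u(x,\xi),z\rangle\quad\text{for all }z.\tag{5}$$

**2. Normalization.** Put $c_0=1/(48n)$.

LEMMA 1. *Let $\varphi$ be admissible. Then at least one of the following holds.*

(i) *For some $\xi\ne0$, the seminorm $W(\cdot,\xi)$ vanishes on a subspace of dimension at least $m/2$.*

(ii) *After invertible linear changes of the variables $x$ and $\xi$, we have $W(x,\xi)\le|x||\xi|$, and for every unit $\xi$ there are at least $m/(4n\log 48n)$ orthonormal vectors $x$ with $\varphi(x,\xi)\ge c_0$.*

Proof. Suppose that (i) fails. By compactness there is $\gamma>0$ such that, for each unit $\xi$, the inequality $W(x,\xi)\ge\gamma|x|$ holds on some subspace of dimension greater than $m/2$.

Let $\kappa=m/(2n)$. Consider the pairs of invertible operators $P,Q$ with $\|P\|\le1$ and $W(Px,Q\xi)\le|x||\xi|$, and put

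$$\Delta(P,Q)=|\det P|\,|\det Q|^{\kappa}.$$

If $\sigma=\|Q\|$, then $W(Px,\xi_1)\le|x|/\sigma$ for some unit $\xi_1$. So more than $m/2$ singular values of $P^{-1}$ are at least $\gamma\sigma$, and all of them are at least 1. Therefore

$$\Delta\le\sigma^{m/2}\max\{1,\gamma\sigma\}^{-m/2}\le\gamma^{-m/2}.$$

Choose a pair with $\Delta\ge e^{-\kappa/4}\sup\Delta$, and replace $\varphi$ by $\varphi(P\,\cdot,Q\,\cdot)$.

Given a unit $\xi_0$, take a maximal orthonormal system $x_1,\dots,x_r$ with $W(x_i,\xi_0)>c_0$. On its orthogonal complement $X'$ we have $W(x,\xi_0)\le c_0|x|$. Let $R$ be the identity on $X'$ and multiplication by $c_0$ on $X'^{\perp}$. Let $Q'\xi=\xi+2\langle\xi,\xi_0\rangle\xi_0$. For unit $x,\xi$ we get

$$W(Rx,Q'\xi)\le W(Rx,\xi)+2W(Rx,\xi_0)\le1+4c_0.$$

So $(PR/(1+4c_0),\,QQ')$ is one of the pairs considered, and consequently

$$3^{\kappa}(1+4c_0)^{-m}c_0^{\,r}\le e^{\kappa/4}.$$

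Since $4c_0m=\kappa/6$, this gives $r\log(1/c_0)\ge\kappa/2$. Finally, by (1) we may change the signs of the $x_i$ so that $\varphi(x_i,\xi_0)=W(x_i,\xi_0)$. This proves (ii).

The random vectors in this section and the next take finitely many values. Let $\psi(t)=e^t-1$. On $[0,\infty)$ this function is superadditive, and $\psi(\lambda t)\le\lambda\psi(t)$ for $0\le\lambda\le1$. Define the *weight* of a random vector $G$ in $\mathbb{R}^m$ by

$$\omega(G)=\sup_{|v|\le1}\mathbf{E}\,\psi(|\langle v,G\rangle|).$$

Clearly $\mathbf{E}|\langle v,G\rangle|\le\omega(G)|v|$. Conditioning on an event of probability $p$ multiplies the weight by at most $1/p$. If the $G_s$ are independent, $\sum_s\omega(G_s)\le1$ and $|v|\le1$, then

$$\mathbf{E}\,\psi\Big(\sum_s|\langle v,G_s\rangle|\Big)\le\prod_s\big(1+\omega(G_s)\big)-1\le2\sum_s\omega(G_s).\tag{6}$$

**3. The general separation theorem on subspaces.** Our main result is the following.

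THEOREM 1. *For every $n$ there are constants $C_n$ and $m_n$ with the following property. If $m\ge m_n$ and $\varphi$ is admissible on $\mathbb{R}^m\times\mathbb{R}^n$, then $\varphi\ge0$ on $X_0\times\mathbb{R}^n$ for some subspace $X_0$ with*

$$\dim X_0\ge\sqrt m\,\exp\big(-C_n(\log\log m)^2\big).$$

*In particular, $\varphi$ is separated on $X_0$.*

We shall look for many vectors $x_t$ such that the subgradients at each of them are small on all the others. If this fails, a few of the vectors can be combined to give a set $A(x)$ of larger volume. An auxiliary term, denoted below by $\theta V$, ensures that this can happen only $O(\log\log m)$ times.

Proof. We use induction on $n$, the case $n=0$ being trivial. Suppose that (i) of Lemma 1 holds, with the vector $\xi$ and the subspace $X'$. By (4), the restriction of $\varphi$ to $X'\times\mathbb{R}^n$ factors through $X'\times(\mathbb{R}^n/\mathbb{R}\xi)$, and the inductive hypothesis applies.

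We may therefore assume (ii). In particular, $|u(x,\xi)|\le|\xi|$. The constants below depend only on $n$, and $m$ is assumed to be sufficiently large. Put

$$\ell=\log m,\quad \theta=\ell^{-3},\quad \Lambda=\ell^6,\quad J=\lceil C_*\log\ell\rceil,\quad \beta=\Lambda^{J+1}m^{-1/2}.$$

The constant $C_*$ is fixed in Step 2, and the constants introduced up to that point do not depend on it. Note that $\beta=m^{-1/2+o(1)}$.

*Step 1. Two families of random vectors.* For $|\xi|=1$ let $G_\xi$ be uniformly distributed on the $r$ orthonormal vectors given by Lemma 1. Then

$$\omega(G_\xi)\le2r^{-1/2}\le Cm^{-1/2},\qquad |G_\xi|=1,\qquad\varphi(G_\xi,\xi)\ge c_0.\tag{7}$$

Define

$$g(\xi)=\sup\{\mathbf{E}\,W(G,\xi)\colon\ \omega(G)\le\beta\}.$$

This is finite, because $\mathbf{E}|G|\le m\,\omega(G)$. It is a norm, and $g(\xi)\ge c_0|\xi|$ by (7). Let $\xi_1,\dots,\xi_n$ be an Auerbach basis for $g$, and put $M(x)=\sum_iW(x,\xi_i)$. Then $M$ is a seminorm, $M(x)\le n|x|/c_0$, and

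$$W(x,\xi)\le M(x)g(\xi),\qquad \mathbf{E}\,M(G)\le n\quad\text{whenever }\omega(G)\le\beta.\tag{8}$$

We claim that for every $\xi$ with $g(\xi)=1$ there is a random vector $G'_\xi$ such that

$$\omega(G'_\xi)\le4\beta,\qquad M(G'_\xi)\le1,\qquad\varphi(G'_\xi,\xi)\ge\frac1{8n}.\tag{9}$$

Take $G$ with $\omega(G)\le\beta$ and $\mathbf{E}\,W(G,\xi)\ge1/2$. Let $\mathcal E$ be the event $W(G,\xi)\ge(1+M(G))/(8n)$. By (8),

$$Z:=\mathbf{E}\big[1_{\mathcal E}(1+M(G))\big]\ge\mathbf{E}\big[1_{\mathcal E}W(G,\xi)\big]\ge\frac12-\frac{n+1}{8n}\ge\frac14.$$

Pass to the probability with density $1_{\mathcal E}(1+M(G))/Z$, and put $G'_\xi=\pm G/(1+M(G))$. The sign is chosen so that $\varphi(G'_\xi,\xi)=W(G'_\xi,\xi)$. The first relation in (9) follows from $\psi(\lambda t)\le\lambda\psi(t)$, and the other two are immediate.

*Step 2. Pairs of rank $j$.* Consider the norm

$$h(\xi)=\max\{|\xi|,\theta g(\xi)\}.$$

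Let $B$ be the convex body with support function $h$. In the sphere $\{h=1\}$ fix an $\ell^{-5}$-net $\mathcal N$ and a symmetric $m^{-1}$-net $\mathcal M$, both with respect to $h$. We may assume that $|\mathcal N|\le(3\ell^5)^n$ and $|\mathcal M|\le2(3m)^n$. Put

$$\varepsilon=\frac1{4(n+1)},\qquad c_1=\frac1{384n},\qquad c_2=\frac12\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^n.$$

Let $C_1\ge2n$ be a constant to be chosen presently, and let $0\le j\le J$. A random pair $(U,V)$, not necessarily independent, is said to have *rank $j$* if

$$\omega(U)\le\Lambda^{j+1}m^{-1/2},\qquad\omega(V)\le\Lambda^{j+1}\beta,\tag{10}$$

and if the following relations hold with probability 1 for $x=U+\theta V$:

$$M(U)\le C_1,\qquad M(V)\le C_1,\tag{11}$$

$$\varphi(x,\cdot)\ge2c_1(1-1/\ell)^j\,h,\qquad \operatorname{vol}A(x)\ge(1+c_2)^j\operatorname{vol}(2c_1B).\tag{12}$$

By (8), relation (11) alone implies

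$$W(x,\cdot)\le2C_1\ell^3h.\tag{13}$$

Since $J/\ell\to0$, relation (12) implies $\varphi(x,\cdot)\ge c_1h$.

We construct a pair of rank 0. Let $U$ be the sum of the $G_\xi$ over a $(c_0/2)$-net of the Euclidean unit sphere. Let $V$ be the sum of the $G'_\xi$ over a $1/(16n)$-net, with respect to $g$, of the sphere $\{g=1\}$. All summands are taken independent. Their number is bounded in terms of $n$, so (11) holds with a suitable $C_1$. By (6), $\omega(U)\le Cm^{-1/2}$ and $\omega(V)\le C\beta$.

Let $h(\xi)=1$. Then either $|\xi|=1$ or $\theta g(\xi)=1$. By (4), (7), (8) and (9), one of the summands $H$ of $x=U+\theta V$ satisfies $\varphi(H,\xi)\ge4c_1$ with probability 1. Since $x-H$ is independent of $H$,

$$\mathbf{E}|\langle u(H,\xi),x-H\rangle|\le C\beta.$$

By (5) and Markov's inequality, $\varphi(x,\xi)\ge3c_1$ outside an event of probability at most $C\beta/c_1$. Hence, with probability at least $1/2$, this inequality holds for all $\xi\in\mathcal N$. Then $\varphi(x,\cdot)\ge2c_1h$ by (4) and (13), that is, $A(x)\supset2c_1B$. Conditioning on this event, we obtain a pair of rank 0.

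On the other hand, (13) gives $A(x)\subset2C_1\ell^3B$. Fix $C_*$ so that $(1+c_2)^J>(C_1\ell^3/c_1)^n$. Then no pair has rank $J$. From now on $j<J$ is the greatest rank which occurs, and $(U,V)$ is a pair of rank $j$.

*Step 3. A sample.* Put

$$D=\lfloor\ell^{-5n-4}\Lambda^{-J}\beta^{-1}\rfloor.$$

Then

$$\sqrt m\,e^{-C(\log\ell)^2}\le D\le\sqrt m,\qquad D\,\omega(U)\le\ell^{-5n-4},\qquad D\,\omega(V)\le\ell^{-5n-4}.\tag{14}$$

Take independent copies $(U_s,V_s)$, $1\le s\le D$, of the pair. Write

$$x_s=U_s+\theta V_s,\qquad u_{t,\xi}=u(x_t,\xi),\qquad w_t(\xi)=\varphi(x_t,\xi)+\varphi(x_t,-\xi).$$

Thus $w_t\ge2c_1h$. If $h(\xi)=1$, then $|u_{t,\xi}|\le1$, and $u_{t,\xi}$ is independent of the pairs with $s\ne t$. Call an index $t$ *regular* if

$$\sum_{s\ne t}|\langle u_{t,\xi},U_s\rangle|\le\ell^{-2}\quad\text{for all }\xi\in\mathcal N.\tag{15}$$

We claim that the following three statements hold with probability tending to 1.

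(α) At most $D/4$ indices are not regular.

(β) For all $t$ and all $\xi\in\mathcal M$, both $\sum_{s\ne t}|\langle u_{t,\xi},U_s\rangle|$ and $\sum_{s\ne t}|\langle u_{t,\xi},V_s\rangle|$ are at most $\ell^2$.

(γ) For all $t$ and all $\xi\in\mathcal M$, the sum of those numbers $|\langle u_{t,\xi},U_s\rangle|$, $s\ne t$, which do not exceed $\ell^{-3}$ is at most $1/\ell$.

By (14) and Markov's inequality, a given index fails to be regular with probability at most $3^n\ell^{-2}$. A second application of Markov's inequality gives (α).

Now fix $t$ and $\xi$, and condition on $x_t$. By (6), each sum in (β) exceeds $\ell^2$ with probability at most $3e^{-\ell^2}$. For (γ), let $Y_s=\ell^3|\langle u_{t,\xi},U_s\rangle|$ if this number is at most 1, and $Y_s=0$ otherwise. Then $\sum_s\mathbf{E}Y_s\le1$, so $\mathbf{E}\exp\sum_sY_s\le e^2$. Hence $\sum_sY_s>\ell^2$ with probability at most $e^{2-\ell^2}$. Since $D|\mathcal M|e^{-\ell^2}\to0$, the claim follows.

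*Step 4. Enlargements are few.* Put $k=\ell^5$. An *enlargement* consists of a regular index $t$, a set $S$ of at most $k$ other indices, and a vector $z=\sum_{s\in S}\pm U_s$ such that

$$\varphi(x_t+z,\xi)\ge\varphi(x_t,\xi)+\varepsilon w_t(\xi)\quad\text{for some }\xi\ne0.\tag{16}$$

Its *support* is $S\cup\{t\}$. Let $q=D/(4(k+1))$. Let $\mathcal F$ be the event that there are at least $q$ enlargements with pairwise disjoint supports. We show that $\mathbf{P}(\mathcal F)<1/2$.

Suppose the contrary. For each sample in $\mathcal F$ fix such a family of enlargements. Condition on $\mathcal F$, choose a member of the family uniformly at random, and put

$$U'=U_t+z,\qquad V'=V_t.$$

Since the supports are disjoint and $\psi$ is superadditive, relation (6) gives, for $|v|\le1$,

$$\mathbf{E}\,\psi(|\langle v,U'\rangle|)\le\frac2q\,\mathbf{E}\,\psi\Big(\sum_{s=1}^D|\langle v,U_s\rangle|\Big)\le16(k+1)\,\omega(U).$$

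In the same way $\omega(V')\le16(k+1)\omega(V)$. In particular $\omega(U')\le\beta$. By (8), the event $M(U')\le2n$ has probability at least $1/2$, and we condition on it as well. As $32(k+1)\le\Lambda$, the pair $(U',V')$ now satisfies (10) and (11) with $j+1$ in place of $j$.

It remains to check (12) for $x'=U'+\theta V'=x_t+z$. By (5) and (15),

$$\varphi(x',\xi)\ge\varphi(x_t,\xi)-\ell^{-2}\quad\text{for }\xi\in\mathcal N.$$

Both $x_t$ and $x'$ satisfy (13). Hence, on the whole sphere $\{h=1\}$,

$$\varphi(x',\xi)\ge\varphi(x_t,\xi)-(1+4C_1)\ell^{-2}\ge(1-1/\ell)\,\varphi(x_t,\xi).$$

This is the first part of (12). It also shows that $A(x')$ contains the set $A_0=(1-1/\ell)A(x_t)$.

By (16), some point $p\in A(x')$ lies beyond a supporting hyperplane of $A_0$ by at least $\varepsilon$ times the width of $A_0$ in that direction. Let $\lambda=\varepsilon/(1+\varepsilon)$. The set $(1-\lambda)p+\lambda A_0$ is contained in $A(x')$ and lies on the far side of this hyperplane. Therefore

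$$\operatorname{vol}A(x')\ge(1+\lambda^n)(1-1/\ell)^n\operatorname{vol}A(x_t)\ge(1+c_2)\operatorname{vol}A(x_t).$$

So $(U',V')$ has rank $j+1$, contrary to the choice of $j$.

*Step 5. The subspace.* By Steps 3 and 4 we can fix a sample for which (α), (β), (γ) hold and $\mathcal F$ does not. Take a maximal family of enlargements with disjoint supports. Remove these supports and all indices which are not regular. There remains a set $I$ of at least $D/2$ regular indices, which contains the support of no enlargement.

Let $t\in I$ and $\xi\in\mathcal M$. Let $S$ consist of those $s\in I\setminus\{t\}$ for which $|\langle u_{t,\xi},U_s\rangle|>\ell^{-3}$. By (β), $|S|\le k$. Choose the signs in $z=\sum_{s\in S}\pm U_s$ so that every term of $\langle u_{t,\xi},z\rangle$ is positive. Relation (16) fails for this $z$, so (5) gives

$$\sum_{s\in S}|\langle u_{t,\xi},U_s\rangle|<\varepsilon w_t(\xi).$$

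Using (γ) for the remaining $U_s$, and (β) for the $V_s$, we obtain

$$\sum_{s\in I\setminus\{t\}}|\langle u_{t,\xi},x_s\rangle|\le\varepsilon w_t(\xi)+\frac2\ell\le2\varepsilon w_t(\xi).\tag{17}$$

Let $y_t$ be the centroid of $A(x_t)$. By the centroid inequality (see Appendix),

$$\varphi(x_t,\xi)\ge\langle y_t,\xi\rangle+4\varepsilon w_t(\xi)\quad\text{for all }\xi.\tag{18}$$

All the $y_t$ lie in $2C_1\ell^3B$, and this set can be covered by $(C\ell^4)^n$ translates of $B/(2\ell)$. Hence we can form at least $D/5$ disjoint pairs $(t,t')$ in $I$ with $y_t-y_{t'}\in B/\ell$. Let $X_0$ be the span of the corresponding differences $x_t-x_{t'}$.

Consider a linear combination $x$ of these differences in which the greatest modulus of a coefficient is 1. Then $x=\sum_{s\in I}\alpha_sx_s$ with $|\alpha_s|\le1$. For one of the pairs, suitably ordered, $\alpha_t=1$ and $\alpha_{t'}=-1$. For $\xi\in\mathcal M$, relations (5), (17), (18) and (1) give

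$$\varphi(x,\xi)\ge\varphi(x_t,\xi)-2\varepsilon w_t(\xi)\ge\langle y_t,\xi\rangle+4\varepsilon c_1,$$

$$\varphi(x,\xi)=\varphi(-x,-\xi)\ge\varphi(x_{t'},-\xi)-2\varepsilon w_{t'}(\xi)\ge-\langle y_{t'},\xi\rangle+4\varepsilon c_1.$$

Adding these inequalities, we get $\varphi(x,\xi)\ge4\varepsilon c_1-1/(2\ell)$ on $\mathcal M$.

By (13) and (14), $W(x,\cdot)\le2C_1\ell^3\sqrt m\,h$. Since $\mathcal M$ is an $m^{-1}$-net, (4) shows that $\varphi(x,\xi)>0$ for every $\xi\ne0$. In particular $x\ne0$, so the differences are linearly independent. Thus $\dim X_0\ge D/5$ and $\varphi\ge0$ on $X_0\times\mathbb{R}^n$. In view of (14), the theorem is proved.

**4. The limits of separation.** We now show that no exponent greater than $1/2$ is valid in Theorem 1 for all $n$.

THEOREM 2. *There is an absolute constant $C$ such that, for all $m,n\ge2$,*

$$d(m,n)\le C\,m^{\frac12+\frac8{n-1}}\sqrt{\log m}.$$

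We first construct an admissible function which takes a negative value at every vector having one dominant coordinate. We then choose coordinates so that every large subspace contains such a vector. All constants in this section are absolute.

LEMMA 2. *There is $c>0$ with the following property. Let $n,N\ge2$ and $\delta=cN^{-4/(n-1)}$. Then there are an admissible function $\Phi$ on $\mathbb{R}^N\times\mathbb{R}^n$ and vectors $\xi_1,\dots,\xi_N$ such that $\Phi(a,\xi_j)<0$ whenever $a_j=1$ and $|a_i|\le\delta/2$ for all $i\ne j$.*

Proof. Let $s=N^{-1/(n-1)}$. By comparison of volumes, the unit ball of $\mathbb{R}^{n-1}$ contains $N$ points $p_j$ at mutual distances at least $s$. Put

$$\xi_j=\Big(p_j/2,\ \sqrt{1-|p_j|^2/4}\Big),\qquad\rho=s^2/64,\qquad t_j(\xi)=\langle\xi,\xi_j\rangle/|\xi|.$$

Since $|\xi_i\pm\xi_j|\ge s/2$ for $i\ne j$, the sets $\{\xi\ne0\colon|t_j(\xi)|\ge1-\rho\}$ are pairwise disjoint.

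Fix a smooth function $b\colon\mathbb{R}\to[0,1]$ which equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Put

$$f(t)=t\,b\big((1-|t|)/\rho\big),\qquad\chi_j(\xi)=|\xi|\,f(t_j(\xi)),\qquad\chi_j(0)=0.$$

The function $\chi_j$ is odd and homogeneous. It is locally linear at each $\xi\ne0$ outside the zone

$$Z_j=\{\xi\ne0\colon\ 1-\rho\le|t_j(\xi)|\le1-\rho/2\}.$$

At a unit vector $\xi\in Z_j$, its second derivative in a unit direction $\eta\perp\xi$ equals

$$f(t_j)-t_jf'(t_j)+f''(t_j)\langle\eta,\xi_j\rangle^2.$$

Here $\langle\eta,\xi_j\rangle^2\le2\rho$. So this second derivative is at most $K/\rho$ in modulus, where $K\ge1$ depends only on $b$. Put $\delta=\rho^2/(16K)$, which has the required form.

Define

$$g_j(\xi)=(1+\delta)\langle\xi,\xi_j\rangle-2\delta\chi_j(\xi).$$

If $|t_j|\ge1-\rho/2$, then $g_j=(1-\delta)\langle\xi,\xi_j\rangle$. If $|t_j|\le1-\rho/2$, then

$$|g_j(\xi)|\le(1+\delta)(1-\rho/2)|\xi|\le(1-\rho/4)|\xi|.\tag{29}$$

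In particular $|g_j(\xi)|\le|\xi|$ everywhere. Now put

$$\Phi(a,\xi)=\max_i\big(|a_i||\xi|-a_ig_i(\xi)\big)-2\delta\sum_ja_j\chi_j(\xi).$$

This function is sublinear in $a$, positively homogeneous in $\xi$, and satisfies (1).

To prove that it is convex in $\xi$, write $\Phi(a,\cdot)=\max_iF_i$, where

$$F_i(\xi)=|a_i||\xi|-(1+\delta)a_i\langle\xi,\xi_i\rangle-2\delta\sum_{j\ne i}a_j\chi_j(\xi).$$

Let $|\xi|=1$, and let the maximum at $\xi$ be attained for the index $i$. We show that the Hessian of $F_i$ at $\xi$ is non-negative. This is clear if $\xi$ lies in no $Z_j$ with $j\ne i$. Otherwise it lies in exactly one such zone $Z_j$, and the choice of $i$ together with (29) gives

$$2|a_i|\ge|a_i|-a_ig_i(\xi)\ge|a_j|-a_jg_j(\xi)\ge\rho|a_j|/4.$$

Hence the second derivative of $F_i$ in any unit direction orthogonal to $\xi$ is at least

$$|a_i|-2\delta K|a_j|/\rho\ge0.$$

By homogeneity, $\xi$ itself lies in the kernel of the Hessian. The convexity test of the Appendix now shows that $\Phi(a,\cdot)$ is convex on every line missing the origin. By continuity it is convex on $\mathbb{R}^n$.

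Finally, let $a_j=1$ and $|a_i|\le\delta/2$ for $i\ne j$. At $\xi=\xi_j$ the $j$-th term of the maximum in the definition of $\Phi$ equals $\delta$, and the other terms do not exceed $\delta$. The sum $\sum_ia_i\chi_i(\xi_j)$ equals 1. Thus $\Phi(a,\xi_j)=-\delta$.

LEMMA 3. *Let $m$ be sufficiently large, $\ell=\log m$, $N=m^2$ and $128\le d\le m/\ell^2$. There are $v_1,\dots,v_N\in\mathbb{R}^m$ such that every $d$-dimensional subspace contains a vector $x$ which satisfies, for some $j$,*

$$\langle v_j,x\rangle=1,\qquad|\langle v_i,x\rangle|\le32\sqrt{m\ell}/d\quad(i\ne j).$$

Proof. Choose the $v_j$ independently and uniformly in $\{\pm m^{-1/2}\}^m$. Fix an orthogonal projection $P$ of rank $d$. Join distinct indices $i,j$ by an edge if

$$|\langle Pv_i,v_j\rangle|>7\sqrt{\ell/m}.$$

By Hoeffding's inequality, for any given $v_i$ this happens with probability at most $N^{-12}$.

If at least $N/2$ vertices are not isolated, the graph contains a rooted forest with at least $N/4$ edges. There are at most $N^N$ rooted forests. Exposing the vectors from the roots outwards, we see that a given such forest is present with probability at most $N^{-3N}$. So, except with probability $2^{-N}$, fewer than $N/2$ vertices are not isolated.

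The variable $|Pv_j|^2$ has mean $d/m$ and variance at most $2d/m^2$. It is therefore smaller than $d/(2m)$ with probability at most $8/d\le1/16$. The probability that this happens for at least $N/2$ indices is at most $2^N16^{-N/2}=2^{-N}$. Consequently, except with probability $2^{1-N}$, some isolated vertex $j$ satisfies $|Pv_j|^2\ge d/(2m)$.

Approximating orthonormal frames, we find an $m^{-1}$-net, in the operator norm, of the set of projections of rank $d$. It has at most $(5m^{3/2})^{md}\le e^{2N/\ell}$ elements. Hence the $v_j$ can be chosen so that the preceding conclusion holds for every element of this net. Then for every projection $P$ of rank $d$ there is an index $j$ with

$$|Pv_j|^2\ge\frac d{4m},\qquad|\langle Pv_i,v_j\rangle|\le8\sqrt{\ell/m}\quad(i\ne j).$$

The vector $x=Pv_j/|Pv_j|^2$ has the required properties.

Proof of Theorem 2. Since $d(m,n)\le m$, we may assume that $n\ge18$ and that $m$ is large. Since $d(m,n)$ does not increase with $n$, and $m^{8/\ell}=e^8$, we may also assume that $n\le\lceil\ell\rceil+1$.

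Take $N=m^2$ in Lemma 2, so that $\delta=cm^{-8/(n-1)}$. Put $d=\lceil64\sqrt{m\ell}/\delta\rceil$. As $\frac12+\frac8{17}<1$, Lemma 3 applies. Define the admissible function

$$\varphi(x,\xi)=\Phi\big((\langle v_1,x\rangle,\dots,\langle v_N,x\rangle),\ \xi\big).$$

By Lemmas 2 and 3, every $d$-dimensional subspace contains a vector $x$ with $\varphi(x,\xi_j)<0$ for some $j$. Suppose that (2) held on a subspace of dimension $d+n$. Then $\varphi$ would be non-negative for $x$ in the kernel of $T$, which has dimension at least $d$. This is impossible. Hence $d(m,n)<d+n$, and the theorem follows.

**5. Duality and convex-concave sets.** Theorems 1 and 2 together give

COROLLARY 1. *For every fixed $n\ge2$,*

$$\frac12\le\liminf_{m\to\infty}\frac{\log d(m,n)}{\log m}\le\limsup_{m\to\infty}\frac{\log d(m,n)}{\log m}\le\frac12+\frac8{n-1}.$$

*If $n=n(m)$ tends to infinity sufficiently slowly, then $d(m,n)=m^{1/2+o(1)}$.*

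Remark 1. The number $d(m,n)$ also measures how far the scalar duality of [1] can be replaced by duality with one operator multiplier. Let $x$ and $\xi$ run over the unit balls of $X_0$ and $\mathbb{R}^n$, and let $T$ run over the linear operators from $X_0$ to $\mathbb{R}^n$. Put

$$\mathcal L(T,\xi)=\inf_x\{\varphi(x,\xi)-\langle Tx,\xi\rangle\}\le0.$$

By the Hahn–Banach theorem, $\inf_\xi\sup_T\mathcal L=0$. The function $\inf_\xi\mathcal L(T,\xi)$ is continuous in $T$ and tends to $-\infty$ as $\|T\|\to\infty$, so it attains its supremum. Thus

$$\sup_T\inf_\xi\mathcal L=\inf_\xi\sup_T\mathcal L$$

if and only if $\varphi$ is separated on $X_0$. In that case $(T,0)$ is a saddle-point of $\mathcal L$ for every separating operator $T$.

We turn to question (c). Let $L$ be a projective subspace. Following [10], a closed set $\mathcal A$ disjoint from $L$ is called *$L$-convex-concave* if two conditions hold:

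- Its sections by the subspaces containing $L$ as a hyperplane are convex.
- The complement of its projection from any hyperplane of $L$ is open and convex.

Here a convex set is one which is convex in some affine chart.

COROLLARY 2. *Let $L\subset\mathbb{R}P^{m+n-1}$ have dimension $n-1$. The greatest dimension of a projective subspace which can be guaranteed in every $L$-convex-concave set is $d(m,n)-1$. It therefore obeys the bounds of Theorems 1 and 2.*

Proof. Choose homogeneous coordinates $[x:y]$, with $x\in\mathbb{R}^m$ and $y\in\mathbb{R}^n$, such that $L=\{x=0\}$. Given $\mathcal A$, put $A(x)=\{y\colon[x:y]\in\mathcal A\}$ for $x\ne0$, and $A(0)=\{0\}$. These sets are compact and convex, and $A(tx)=tA(x)$. They are non-empty, since otherwise the complement of a projection of $\mathcal A$ would contain a whole projective line.

Let $\varphi(x,\cdot)$ be the support function of $A(x)$. Project from the hyperplane of $L$ given by $\langle y,\xi\rangle=0$. The complement of the image is $\{[x:t]\colon t>\varphi(x,\xi)\}$. This set is open and convex exactly when $\varphi(\cdot,\xi)$ is sublinear. Thus $L$-convex-concave sets correspond to admissible functions, in both directions.

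A projective subspace contained in $\mathcal A$ misses $L$. It is therefore the projectivized graph of a linear selection of $A$ on a subspace of $\mathbb{R}^m$, and conversely every such graph lies in $\mathcal A$. This proves the corollary.

COROLLARY 3. *For all $k,l\ge1$ there is a smooth connected closed hypersurface in $\mathbb{R}P^{k+l+1}$, with second fundamental form of signature $(k,l)$ at every point, which has the following property. One of its sides contains a projective subspace of dimension $l$ and none of greater dimension. Every projective subspace in the other side has dimension at most*

$$C\,(k+1)^{\frac12+\frac8l}\sqrt{\log(k+1)},$$

*where $C$ is absolute. In particular, for $l\ge17$ and large $k$, the dimension $k$ predicted by Arnold's conjecture is missed by a power of $k$.*

Proof. Let $m=k+1$ and $n=l+1$. Take an admissible $\varphi$ which is separated on no subspace of dimension $d(m,n)+1$. Average $\varphi(Rx,S\xi)$ against a smooth probability density concentrated near the identity of $SO(m)\times SO(n)$, and add $\eta|x||\xi|$ with a small $\eta>0$.

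The result $\tilde\varphi$ is admissible, smooth for $x,\xi\ne0$, and as close to $\varphi$ on bounded sets as we please. Separating operators of such approximations are uniformly bounded, and the Grassmannian is compact. So a sufficiently close $\tilde\varphi$ is again separated on no subspace of dimension $d(m,n)+1$.

The Hessians $\tilde\varphi_{xx}$ and $\tilde\varphi_{\xi\xi}$ are positive definite on $x^\perp$ and $\xi^\perp$ respectively. Hence the boundary of the corresponding set $\mathcal A$ is the connected manifold $(S^{m-1}\times S^{n-1})/\pm$, embedded by $z=(x,\tilde\varphi_\xi)$. By Euler's identity its conormal is $\nu=(-\tilde\varphi_x,\xi)$. Its second fundamental form is therefore proportional to

$$-\langle d\nu,dz\rangle=\tilde\varphi_{xx}(dx,dx)-\tilde\varphi_{\xi\xi}(d\xi,d\xi),$$

which has signature $(k,l)$. The bound for subspaces in $\mathcal A$ follows from Theorem 2.

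The complement of $\mathcal A$ contains $L$, of dimension $l$. Let $y(x)$ be the centroid of the set with support function $\tilde\varphi(x,\cdot)$. The map $x\mapsto(x,y(x))$ is odd and continuous on $S^{m-1}$. By the Borsuk–Ulam theorem its image meets every linear subspace of codimension $m-1$. So every projective subspace of dimension $l+1$ meets $\mathcal A$.

Remark 2. The lower bound of Corollary 2 uses the convexity of the sections of $\mathcal A$. We do not claim it for arbitrary hypersurfaces of signature $(k,l)$.

## APPENDIX

*Auerbach's lemma.* Every $n$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1.

*Nets.* For $\rho>0$, every subset of the unit ball of an $n$-dimensional normed space contains a $\rho$-net of itself with at most $(1+2/\rho)^n$ elements.

*The centroid inequality* (Minkowski, Radon; see [14]). Let $A\subset\mathbb{R}^n$ be a convex body with centroid $y$ and support function $h_A$. Then

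$$h_A(\xi)-\langle y,\xi\rangle\ge\frac{h_A(\xi)+h_A(-\xi)}{n+1}.$$

*Hoeffding's inequality.* If $v$ is uniformly distributed on $\{\pm m^{-1/2}\}^m$ and $|u|\le1$, then $\mathbf{P}(|\langle u,v\rangle|>\tau)\le2e^{-m\tau^2/2}$.

*The Borsuk–Ulam theorem.* Every odd continuous map from $S^{m-1}$ to $\mathbb{R}^{m-1}$ has a zero.

*A convexity test.* Let $f$ be continuous on an interval. Suppose that near each interior point $t_0$ there is a $C^2$ function $F\le f$ with $F(t_0)=f(t_0)$ and $F''(t_0)\ge0$. Then $f$ is convex. Indeed, for $\eta>0$ no function $f(t)+\eta t^2-\alpha t$ can have an interior local maximum. Hence $f(t)+\eta t^2$ lies below its chords, and we let $\eta\to0$.
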